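# A SHORT PROOF OF THE ITERATION BOUND FOR LINEAR FRACTIONAL PROGRAMMING WITH SECOND ORDER CONE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Mehrotra gave a branch and bound algorithm for linear fractional programs over a polytope, with positive denominators and a nonnegative, polyhedral weighting of the ratios. Their main theorem states that, with subproblems solved exactly, an $\epsilon$-optimal solution is found within $2^n$ iterations, where $n$ is a sum of one logarithmic term per ratio. We give a short proof with the same constants. The optimality gap is bounded by adding one fixed ray to the relaxed solution, and the iterations are counted by the depth of the search tree. Two boundary cases of the original statement need correction. Negative logarithmic terms must be replaced by zero. If a gap of exactly $\epsilon$ does not stop the algorithm, the rounding must also change at countably many tolerances. An example shows that both corrections are necessary.

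**Key words.** Linear fractional programming, second order cone approximations, branch and bound algorithm, convergence analysis

**AMS subject classifications.** 90C26, 90C32, 90C57

## 1. Introduction

For $k\in[K]:=\{1,\dots,K\}$, put $z_k(x):=d_k^Tx+\beta_k$ and $r_k(x):=(c_k^Tx+\alpha_k)/z_k(x)$. The model of Kim and Mehrotra (6) is

$$
\vartheta^*:=\min\{\theta \mid x\in\mathcal X,\ r(x)\le\gamma,\ (\theta,\gamma,\pi)\in\mathcal K\}, \tag{1.1}
$$

$$
\mathcal K:=\{(\theta,\gamma,\pi)\mid f^T\pi\le\theta,\ H^T\pi\ge\gamma,\ P\gamma\le\theta\mathbf 1\}.
$$

The following assumptions hold throughout.

- (A1) The set $\mathcal X$ is a non-empty polytope.
- (A2) Every denominator $z_k$ is positive on $\mathcal X$.
- (A3) The matrix $P$ has no negative entry.
- (A4) The set $\mathcal P:=\{p\mid Hp=f,\ p\ge0\}$ is non-empty and bounded.

The sign condition on the numerators in (6) is not needed.

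Keeping only the constraints with $P$ gives weighted sums of ratios, including stochastic programs with finite support. Keeping only those with $\pi$ gives distributionally robust programs with ambiguity set $\mathcal P$. Our proofs cover these cases once the terms belonging to the absent constraints are deleted.

### 1.1. Contributions

We reprove the convergence theorem for the algorithm SOC-B (6, Theorem 5.2), together with the gap estimate on which it rests (6, Theorem 5.1). The statements and the two-step plan are due to Kim and Mehrotra. Each step is shortened as follows.

- **The gap.** The original proof constructs two auxiliary solutions in the lifted variables. It verifies the second through a primal-dual pair of linear programs that depends on the iterate. We use instead that $\mathcal K$ is a convex cone, so that one ray, fixed in advance, repairs every relaxed solution.
- **The count.** The original proof introduces a reference grid. By comparing edges in different directions, it argues that each box is a union of grid cells. We look only at the edge being cut, which bounds the depth of the tree directly.

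The whole proof consists of identity (3.2) and the two arguments in Section 5. Its only outside ingredient is linear programming duality.

Theorem 5.2 treats both stopping tests, "gap $\le\epsilon$" and "gap $<\epsilon$". The proof in (6) uses the first, while its pseudocode has the second. Our bound equals the one in (6) except when a logarithmic term is negative, or when the test is strict and $\epsilon$ lies in an explicit countable set. In those cases the printed bound can be false.

### 1.2. Organization of this Paper

Section 2 credits earlier work. Sections 3 and 4 recall the relaxation and the algorithm, Section 5 proves the theorems, and Section 6 concludes. Appendix A treats the boundary cases and is not used in the proofs.

## 2. Literature Review

### 2.1. Linear Fractional Programming

The relaxation, the algorithm and the constants used here come from (6), where the inequality in (3.3) also appears as an intermediate step. All our comparisons refer to the manuscript version of that paper. Dey, Kim and Mehrotra (3) extend the method to convex-concave ratios and announce a similar two-step analysis; we have not examined their proofs. For sums of ratios treated with linear relaxations, see (5).

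### 2.2. Branch and Bound Methods

The tools we use are classical. Chord relaxations on rectangles go back at least to Falk and Soland (4), and the product form of the quadratic error is familiar from Maranas and Floudas (7). Bounding the number of iterations through the size of the boxes that can still be split is standard (2; 9; 11). Pham and Mai (8) bound the number of nodes for a fractional pricing problem by assuming that relaxed solutions can be repaired at a cost proportional to their error. Theorem 5.1 proves a property of that kind for (1.1). Our shift along a ray is the monotonicity and translation argument used for coherent risk measures (1), written in dual variables.

## 3. Second Order Cone Approximations

For a box $B=\prod_k[\ell_k,u_k]$, the relaxation of (6) is

$$
\begin{aligned}
\bar\vartheta(B):=\min\quad&\theta\\
\text{subject to}\quad&c_k^Tx+\alpha_k+v_k^2\le(\ell_k+u_k)w_k-\ell_ku_k, &&k\in[K],\\
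&2w_k=\gamma_k+z_k(x),\quad 2v_k=\gamma_k-z_k(x), &&k\in[K],\\
&x\in\mathcal X,\quad w\in B,\quad(\theta,\gamma,\pi)\in\mathcal K,
\end{aligned}\tag{3.1}
$$

with $\bar\vartheta(B)=+\infty$ if it is infeasible. Define $\Delta_k:=(w_k-\ell_k)(u_k-w_k)$. Since $w_k^2-v_k^2=\gamma_kz_k(x)$,

$$
(\ell_k+u_k)w_k-\ell_ku_k-v_k^2=\gamma_kz_k(x)+\Delta_k. \tag{3.2}
$$

After division by $z_k(x)>0$, the quadratic constraint in (3.1) is therefore equivalent to

$$
r_k(x)\le\gamma_k+\frac{\Delta_k}{z_k(x)}. \tag{3.3}
$$

For $w\in B$, the two factors of $\Delta_k$ are nonnegative and sum to $u_k-\ell_k$. Hence

$$
0\le\Delta_k\le\tfrac14(u_k-\ell_k)^2. \tag{3.4}
$$

## 4. Adaptive Branch and Bound Algorithm

### 4.1. Initial Hyper-Rectangle

Let $z_k^m:=\min_{\mathcal X}z_k>0$. Let $B_0=\prod_k[w_k^m,w_k^M]$ be any box that contains $(r(x)+z(x))/2$ for all $x\in\mathcal X$. The standard choice is

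$$
w_k^m=\tfrac12\big(\min_{\mathcal X}r_k+\min_{\mathcal X}z_k\big),\qquad w_k^M=\tfrac12\big(\max_{\mathcal X}r_k+\max_{\mathcal X}z_k\big). \tag{4.1}
$$

The factor $\frac12$, required by the definition of $w_k$, is omitted in (6, equation (4.4)).

### 4.2. Evaluation Problem

The objective value of $x\in\mathcal X$ is

$$
\psi(x):=\min\{\theta\mid r(x)\le\gamma,\ (\theta,\gamma,\pi)\in\mathcal K\}\ \ge\ \vartheta^*. \tag{4.2}
$$

### 4.3. Main Loop

Whenever a box is created, (3.1) is solved on it exactly. If it is feasible, $\psi$ is evaluated at the resulting $x$. The *incumbent* is the best point evaluated so far, and $\vartheta^t_{\rm CB}$ is its value at the start of iteration $t$.

**Algorithm 4.1 (SOC-B, from (6)).** Fix $\epsilon>0$ and set $T_0=\{B_0\}$. For $t=0,1,2,\dots$:

1. Select $B_t=\prod_k[\ell_k,u_k]\in T_t$ with the least value of $\bar\vartheta$, and call this value $\bar\vartheta^t$.
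2. If $\vartheta^t_{\rm CB}-\bar\vartheta^t\le\epsilon$, return the incumbent. In the *strict variant*, the test is $\vartheta^t_{\rm CB}-\bar\vartheta^t<\epsilon$.
3. Otherwise choose $k$ maximizing $(u_k-\ell_k)^2/(4z_k^m)$, and bisect $B_t$ in direction $k$. Replace $B_t$ by its two halves to obtain $T_{t+1}$.

Ties are broken arbitrarily. The members of $T_t$ cover $B_0$, and they are the $t+1$ leaves of a binary tree rooted at $B_0$.

## 5. Convergence Analysis

As in (6), set

$$
M:=\max\Big\{\|P\|_\infty,\ \max_{p\in\mathcal P}\mathbf 1^Tp\Big\},
$$

where $\|P\|_\infty$ is the largest row sum of $P$. We use the duality theorem of linear programming (10, Section 7.4): if $\max\{g^Tp\mid Hp=f,\ p\ge0\}$ is finite, then $\min\{f^T\pi\mid H^T\pi\ge g\}$ is attained and has the same value. Taking $g=\mathbf 1$ gives a vector $\pi^\circ$ with $H^T\pi^\circ\ge\mathbf 1$ and $f^T\pi^\circ\le M$. Since also $P\mathbf 1\le M\mathbf 1$,

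$$
(M,\mathbf 1,\pi^\circ)\in\mathcal K. \tag{5.1}
$$

**Theorem 5.1.** *Assume (A1)–(A4). At every iteration $t$ of Algorithm 4.1,*

$$
\bar\vartheta^t\ \le\ \vartheta^*\ \le\ \vartheta^t_{\rm CB}\ \le\ \bar\vartheta^t+M\max_{k\in[K]}\frac{\Delta_k}{z_k^m},
$$

*where $\Delta_k$ is evaluated at the computed solution of (3.1) on $B_t$.*

*Proof.* Take a feasible point of (1.1) and lower $\gamma$ to $r(x)$. This preserves feasibility because $P\ge0$. Then $w=(\gamma+z(x))/2$ lies in $B_0$, hence in some $B\in T_t$, and (3.3) holds because $\Delta_k\ge0$ on $B$. So $\bar\vartheta^t\le\bar\vartheta(B)\le\theta$, which proves the first inequality. The second follows from (4.2).

For the third, let $(x,\theta,\gamma,\pi,w,v)$ be the computed solution on $B_t$, so that $\theta=\bar\vartheta^t$. Put $\delta:=\max_k\Delta_k/z_k^m\ge0$. By (3.3), $r(x)\le\gamma+\delta\mathbf 1$. As $\mathcal K$ is a convex cone, (5.1) shows that

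$$
(\theta,\gamma,\pi)+\delta\,(M,\mathbf 1,\pi^\circ)
$$

is feasible for (4.2). The point $x$ was evaluated when $B_t$ was created, so $\vartheta^t_{\rm CB}\le\psi(x)\le\bar\vartheta^t+M\delta$. ∎

**Theorem 5.2.** *Assume (A1)–(A4), let $\epsilon>0$, and put*

$$
e_k:=\frac{M(w_k^M-w_k^m)^2}{4z_k^m}.
$$

*Let $n_k$ be the least integer $j\ge0$ with $4^{-j}e_k\le\epsilon$ (for the strict variant, $4^{-j}e_k<\epsilon$), and let $n:=\sum_kn_k$. Then Algorithm 4.1 stops within $2^n$ iterations and returns $x\in\mathcal X$ with $\psi(x)\le\vartheta^*+\epsilon$.*

*Proof.* Suppose iteration $t$ bisects $B_t$ in direction $k$, and the path from $B_0$ to $B_t$ already contains $j$ bisections in that direction. Theorem 5.1, (3.4) and the choice of $k$ give

$$
\vartheta^t_{\rm CB}-\bar\vartheta^t\ \le\ \frac{M(u_k-\ell_k)^2}{4z_k^m}\ =\ 4^{-j}e_k .
$$

The stopping test failed, so $j<n_k$. Thus no path from the root contains more than $n_k$ bisections in direction $k$. The tree therefore has depth at most $n$, and so at most $2^n$ leaves. At iteration $t$ it has $t+1$ leaves, whence $t+1\le2^n$. On stopping, Theorem 5.1 gives $\vartheta^t_{\rm CB}\le\bar\vartheta^t+\epsilon\le\vartheta^*+\epsilon$. ∎

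For the test "gap $\le\epsilon$", the definition of $n_k$ reads

$$
n_k=\max\left\{0,\ \left\lceil\log_2\sqrt{\frac{M(w_k^M-w_k^m)^2}{4\epsilon z_k^m}}\ \right\rceil\right\}, \tag{5.2}
$$

with $n_k=0$ if $e_k=0$. This is the expression in (6, Theorem 5.2), truncated at zero. The strict variant has the same $n_k$ unless $e_k/\epsilon\in\{1,4,16,\dots\}$, in which case $n_k$ is larger by one. For either test, $2^{n_k}\le\max\{1,2\sqrt{e_k/\epsilon}\}$. A fixed instance thus takes $\mathcal O(\epsilon^{-K/2})$ iterations as $\epsilon\to0$.

**Corollary 5.3.** *If, in addition, the rows of $P$ and the elements of $\mathcal P$ are probability vectors, then Theorems 5.1 and 5.2 hold with $M=1$.*

*Proof.* All the sums in the definition of $M$ equal one. ∎

## 6. Concluding Remarks

The iteration bound follows from two observations. Raising every $\gamma_k$ by $\delta$ costs at most $M\delta$, and an edge is cut only while its own error bound fails the stopping test. The proofs do not use that the numerators and denominators are affine. That property serves to make the subproblems tractable.

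## Appendix A. The Boundary Cases

Fix an integer $s\ge1$. Take $K=5$, $z_k\equiv1$, $r_k(x)=x_k$ and

$$
\mathcal X=\{x\in[0,4]^4\times[0,3\cdot2^s]\mid x_1+x_2+x_3+x_4\ge12\}.
$$

Let $f=(\frac14,\frac14,\frac14,\frac14,0)^T$, $P=f^T$ and $H=I$. The numerators are nonnegative, so all assumptions of (6) hold. We have $M=1$, $\psi(x)=f^Tx$ and $\vartheta^*=3$. Formula (4.1) gives

$$
B_0=[\tfrac12,\tfrac52]^4\times[\tfrac12,\tfrac12(1+3\cdot2^s)],\qquad e_1=\dots=e_4=1,\qquad e_5=\tfrac9{16}4^s .
$$

Call a box *wide* if its first four edges are uncut. On a wide box, take $(x_k,\gamma_k,w_k)=(3,2,\frac32)$ for $k\le4$, so that $\Delta_k=1$. Take any $w_5$ in the fifth edge, $x_5=\gamma_5=2w_5-1$, $\pi=\gamma$ and $\theta=2$. By (3.3), this defines a feasible point of (3.1). Hence the gap is at least $3-2=1$ as long as $T_t$ contains a wide box.

Consider a wide box whose fifth edge has been halved $j<s$ times. Its branching score is $\frac9{16}4^{s-j}>1$ in direction 5, and $1$ in the other directions. Bisecting it therefore produces two wide boxes. Consequently, at least

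$$
1+2+\dots+2^s=2^{s+1}-1
$$

bisections occur before the gap falls below $1$.

**A.1. The strict test.** For $\epsilon=1$, the formula of (6) gives $n_1=\dots=n_4=0$ and $n_5=s$, hence a bound of $2^s$. The strict variant performs at least $2^{s+1}-1>2^s$ bisections. So the rounding must be changed for that variant.

**A.2. Negative terms.** Let $\frac9{16}\le\epsilon<1$, so that either variant needs at least $2^{s+1}-1$ bisections. Add a sixth ratio $r_6(x)=x_6\in[0,\eta]$, with denominator $1$ and weight zero. For small $\eta>0$, its edge is never cut in a wide box, and the count above still applies. Its untruncated term in (5.2) tends to $-\infty$ as $\eta\to0$, so the untruncated bound tends to zero. The truncation is therefore necessary.

**A.3. The exponential form.** For $\frac9{16}\le\epsilon<1$, (5.2) gives $n=s+4$ in the five-ratio example, while the algorithm runs for at least $2^{s+1}=2^n/8$ iterations. Thus $2^n$ cannot be replaced by $n$, and the bound $N$ printed in (6, Corollary 5.3) should read $2^N$.
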